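# A Short Proof of the Active Set Rule for Gradient Projection with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact line search in the gradient projection method requires the projection of a ray onto the feasible set. For the unit box cut by one linear equation with positive coefficients, Hager and Park gave an iteration that finds the active constraints just beyond a break point of this projection. We give a short, self-contained proof of their theorem. Since variables are fixed at each bound in sorted order, only the last step at each bound has to be examined, and one inequality settles that step. The proof uses no induction over the steps and no sensitivity theory, and it applies at every point of the ray with any multiplier.

**Mathematics Subject Classifications (2020).** 90C52, 90C20, 65K05.

**Key words.** active set, gradient projection, line search, quadratic knapsack problem, variable fixing.

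## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be nonempty, closed and convex, and let $P$ be the Euclidean projection onto $\mathcal K$. To minimize a function $f$ over $\mathcal K$, the gradient projection method with exact line search starts from $\mathbf x_0\in\mathcal K$ and takes

$$\mathbf x_{k+1}=P(\mathbf x_k-s_k\mathbf g_k),\qquad s_k\in\arg\min_{s\ge0}f(P(\mathbf x_k-s\mathbf g_k)),\tag{1}$$

where $\mathbf g_k=\nabla f(\mathbf x_k)^\top$. Each iteration thus needs the projection of a whole ray. Hager and Park [5] trace this piecewise linear path when

$$\mathcal K=\{\mathbf x:\ \mathbf 0\le\mathbf x\le\mathbf 1,\ \mathbf a^\top\mathbf x=b\},\qquad \mathbf a>\mathbf 0.\tag{2}$$

As they note, positivity of $\mathbf a$ is a normalization: the substitution $x_i\mapsto1-x_i$ reverses the sign of $a_i$, and a variable with $a_i=0$ decouples from the rest. For projection paths on other polytopes, see [4].

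The main result of Hager and Park [5, Theorem 2] says that a certain finite iteration produces the active set immediately to the right of a break point. Each step computes a weighted average and uses it to fix some variables at a bound. Their proof compares every average with all later ones. It proceeds through a one-step estimate, an induction over runs of steps of the same kind, and a minimal counterexample. A further lemma treats the case where no variable remains free.

A second proof can be assembled from the literature. The right derivative of the path is a projection onto a critical cone [6], and the iteration is a form of the Bitran–Hax variable fixing method [2, 8] applied to that cone. One shows that a fixing step agrees with the optimal solution (see [12, Proposition 1]), carries this inductively through the reduced problems, and checks the last of them. Piecewise linearity then converts the derivative into an active set.

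The proof in Section 4 needs neither the comparison of all the averages nor the cone problem and its reductions. It rests on the observation that the last step at a bound certifies all the earlier steps at that bound. Apart from this observation, the ingredients are known. The ordering by ratios underlies sorting methods such as [7], the balance between upper and lower violations is the idea of [2], and the final check of an explicit solution follows [5]. When the variables are bounded on one side only, the thresholds are monotone and short proofs are available; see [3, 11] for such algorithms and [9, Theorem 4] for a recent proof. In the present setting the averages can oscillate.

Section 2, which is independent of the rest, gives a brief proof of the other theorem in [5]. Section 3 recalls the one fact about the projection that the main proof uses.

## 2. Convergence to Stationary Points

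In this section $\mathcal K$ is any nonempty, closed, convex set. We use two standard facts: $P$ is nonexpansive, and

$$(\mathbf y-P(\mathbf y))^\top(\mathbf x-P(\mathbf y))\le0\quad\text{for all }\mathbf x\in\mathcal K,\ \mathbf y\in\mathbb R^n.\tag{3}$$

Theorem 1 of [5] assumes that the gradient is Lipschitz near the limit point. (The printed hypothesis names $f$, but the surrounding text and the proof concern $\nabla f$.) Continuity at that point is enough. The proof below uses the classical device of passing to the limit with a fixed stepsize; compare [10, 13].

**THEOREM 1.** *Suppose that $f$ is differentiable on $\mathcal K$, the iterates (1) exist, and a subsequence converges to a point $\bar{\mathbf x}$ at which $\nabla f$ is continuous. Then $\nabla f(\bar{\mathbf x})(\mathbf x-\bar{\mathbf x})\ge0$ for all $\mathbf x\in\mathcal K$.*

*Proof.* Let $\mathbf g=\nabla f(\bar{\mathbf x})^\top$. For $s>0$ write $P(\bar{\mathbf x}-s\mathbf g)=\bar{\mathbf x}+s\mathbf v_s$, so that $\|\mathbf v_s\|\le\|\mathbf g\|$. The values $f(\mathbf x_k)$ are nonincreasing, and hence

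$$f(\bar{\mathbf x})\le f(\mathbf x_{k+1})\le f(P(\mathbf x_k-s\mathbf g_k)).$$

The limit along the subsequence gives $f(\bar{\mathbf x})\le f(\bar{\mathbf x}+s\mathbf v_s)$. By differentiability, $-\mathbf g^\top\mathbf v_s\le o(1)$ as $s\downarrow0$. By (3),

$$(\mathbf g+\mathbf v_s)^\top(\mathbf x-\bar{\mathbf x}-s\mathbf v_s)\ge0\quad\text{for all }\mathbf x\in\mathcal K.\tag{4}$$

The choice $\mathbf x=\bar{\mathbf x}$ yields $\|\mathbf v_s\|^2\le-\mathbf g^\top\mathbf v_s$, so $\mathbf v_s\to\mathbf 0$. Now let $s\downarrow0$ in (4). □

## 3. Form of the Projection

From here on, $\mathcal K$ is the set (2), assumed nonempty. Let $Q$ be the projection onto the unit box, so that $Q(\mathbf z)_i=\min\{1,\max\{0,z_i\}\}$. The optimality conditions for $P$ take the following well-known form [1, Theorem 6.27].

**LEMMA 1.** *We have $\mathbf x=P(\mathbf y)$ if and only if $\mathbf a^\top\mathbf x=b$ and $\mathbf x=Q(\mathbf y-\lambda\mathbf a)$ for some $\lambda\in\mathbb R$.*

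*Proof.* The point $Q(\mathbf y-\lambda\mathbf a)$ minimizes $\frac12\|\mathbf x-\mathbf y\|^2+\lambda\mathbf a^\top\mathbf x$ over the box. The second term is constant on $\mathcal K$, so this point equals $P(\mathbf y)$ whenever it lies in $\mathcal K$. It does lie in $\mathcal K$ for some $\lambda$, because $\mathbf a^\top Q(\mathbf y-\lambda\mathbf a)$ is continuous in $\lambda$ and attains the values $0$ and $\mathbf a^\top\mathbf 1$, which enclose $b$. □

For $\mathbf y_0,\mathbf d\in\mathbb R^n$, put $\mathbf y(\alpha)=\mathbf y_0+\alpha\mathbf d$ and $\mathbf x(\alpha)=P(\mathbf y(\alpha))$. The active sets and the set of multipliers are

$$\mathcal U(\alpha)=\{i:x_i(\alpha)=1\},\qquad \mathcal L(\alpha)=\{i:x_i(\alpha)=0\},$$

$$\Lambda(\alpha)=\{\lambda:\ \mathbf x(\alpha)=Q(\mathbf y(\alpha)-\lambda\mathbf a)\}.$$

A break point is a parameter value across which an active set changes. We write $\mathcal U^+(\beta)$ and $\mathcal L^+(\beta)$ for the active sets at $\beta+h$ when $h>0$ is sufficiently small. Theorem 2 will show, in particular, that they are well defined.

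## 4. The Active Set Beyond a Break Point

We first state the iteration of [5]. Fix $\beta\in\mathbb R$ and $\lambda\in\Lambda(\beta)$, and let $\mathbf z=\mathbf y(\beta)-\lambda\mathbf a$, so that $\mathbf x(\beta)=Q(\mathbf z)$. The starting sets are

$$\mathcal U_0=\{i:z_i>1\},\qquad \mathcal L_0=\{i:z_i<0\}.$$

Given $\mathcal U_m$ and $\mathcal L_m$, let $\mathcal F_m$ consist of the indices in neither set, and define

$$\bar d_m=\frac{\sum_{i\in\mathcal F_m}a_id_i}{\sum_{i\in\mathcal F_m}a_i^2},\tag{5}$$

$$\mathcal U_m^C=\{i\in\mathcal F_m\cap\mathcal U(\beta):\ d_i/a_i\ge\bar d_m\},\qquad \sigma_m=\sum_{i\in\mathcal U_m^C}a_i(d_i-a_i\bar d_m),$$

$$\mathcal L_m^C=\{i\in\mathcal F_m\cap\mathcal L(\beta):\ d_i/a_i\le\bar d_m\},\qquad \tau_m=\sum_{i\in\mathcal L_m^C}a_i(a_i\bar d_m-d_i).$$

Following [5], we assign $\sigma_m$ or $\tau_m$ the value $-1$ when its index set is empty. All other empty sums are $0$. If $\mathcal F_m$ is empty, then so are $\mathcal U_m^C$ and $\mathcal L_m^C$, and $\bar d_m$ is not needed.

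The iteration stops at the first $m=M$ for which $\mathcal U_m^C=\mathcal L_m^C=\emptyset$. Until then, it takes one of two steps:

- *Upper step*, if $\sigma_m\ge\tau_m$: set $\mathcal U_{m+1}=\mathcal U_m\cup\mathcal U_m^C$ and $\mathcal L_{m+1}=\mathcal L_m$.
- *Lower step*, if $\sigma_m<\tau_m$: set $\mathcal L_{m+1}=\mathcal L_m\cup\mathcal L_m^C$ and $\mathcal U_{m+1}=\mathcal U_m$.

Since $\sigma_m$ and $\tau_m$ are nonnegative when their index sets are nonempty, the set added is never empty. Hence $M\le n$, and

$$\sigma_m\ge\max\{\tau_m,0\}\ \text{ at an upper step},\qquad \tau_m\ge\max\{\sigma_m,0\}\ \text{ at a lower step}.\tag{6}$$

**THEOREM 2.** *Let the set (2) be nonempty. For every $\beta\in\mathbb R$ and every $\lambda\in\Lambda(\beta)$,*

$$\mathcal U^+(\beta)=\mathcal U_M\quad\text{and}\quad\mathcal L^+(\beta)=\mathcal L_M.$$

This contains [5, Theorem 2], in which $\beta$ is a break point, or $\beta=0$ and the multiplier is unique.

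Let $t=\bar d_N$ be the last average computed; that is, $N\le M$ is the largest index with $\mathcal F_N\ne\emptyset$. (If $\mathcal F_0=\emptyset$, no step is taken and we set $t=0$.) Put $\mathbf r=\mathbf d-t\mathbf a$. The theorem follows from the signs of the components of $\mathbf r$.

**LEMMA 2.** *We have $r_i\ge0$ for $i\in\mathcal U_M\setminus\mathcal U_0$, and $r_i\le0$ for $i\in\mathcal L_M\setminus\mathcal L_0$.*

*Proof.* Let $i\in\mathcal U_M\setminus\mathcal U_0$, and let $m\le N$ be the last upper step. We show that

$$d_i/a_i\ \ge\ \bar d_m\ \ge\ t.\tag{7}$$

The first inequality holds by definition if $i\in\mathcal U_m^C$. Otherwise $i$ was added at an earlier upper step $k$. Any $j\in\mathcal U_m^C$ was passed over at that step, so $d_i/a_i\ge\bar d_k>d_j/a_j\ge\bar d_m$.

The second inequality is an equality if $m=N$. If $m<N$, then $\mathcal F_m$ is the disjoint union of $\mathcal U_m^C$, $\mathcal F_N$, and a set $\mathcal T\subset\mathcal L(\beta)$, because all later steps are lower steps. Put $w_j=a_j(d_j-a_j\bar d_m)$. The set $\mathcal L_m^C$ consists of exactly those $j\in\mathcal F_m\cap\mathcal L(\beta)$ with $w_j\le0$. Together with (6), this gives

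$$\sum_{j\in\mathcal T}w_j\ \ge\ \sum_{j\in\mathcal L_m^C}w_j\ =\ -\max\{\tau_m,0\}\ \ge\ -\sigma_m.$$

Therefore, by (5),

$$0=\sum_{j\in\mathcal F_m}w_j=\sigma_m+\sum_{j\in\mathcal T}w_j+\sum_{j\in\mathcal F_N}w_j\ \ge\ \sum_{j\in\mathcal F_N}w_j=(t-\bar d_m)\sum_{j\in\mathcal F_N}a_j^2.$$

This proves (7). The rule for choosing a step entered only through (6), which is symmetric in the two bounds. The same argument at the last lower step, with the signs reversed, thus proves the second assertion. □

*Proof of Theorem 2.* For all sufficiently small $h>0$, the point

$$\mathbf p=Q(\mathbf z+h\mathbf r)=Q\big(\mathbf y(\beta+h)-(\lambda+ht)\mathbf a\big)$$

has the following components.

- If $i\in\mathcal U_M$, then either $z_i>1$, or $z_i=1$ and $r_i\ge0$ by Lemma 2. Thus $p_i=1=x_i(\beta)$.
- If $i\in\mathcal L_M$, then either $z_i<0$, or $z_i=0$ and $r_i\le0$ by Lemma 2. Thus $p_i=0=x_i(\beta)$.
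- If $i\in\mathcal F_M$, then $z_i=x_i(\beta)\in[0,1]$ and $t=\bar d_M$. The stopping rule gives $r_i<0$ when $z_i=1$, and $r_i>0$ when $z_i=0$. Thus $p_i=x_i(\beta)+hr_i\in(0,1)$.

It follows that $\mathbf a^\top\mathbf p=b+h\sum_{i\in\mathcal F_M}a_ir_i=b$, since the sum is empty or vanishes by (5). Lemma 1 now gives $\mathbf p=\mathbf x(\beta+h)$, and the list shows that its active sets are $\mathcal U_M$ and $\mathcal L_M$. □

*Remark 1.* The averages need not be monotone. Take $\mathbf a=\mathbf 1$, $b=5/2$, $\mathbf y_0=(1,1,0,\frac12)$, $\mathbf d=(11,1,-4,0)$ and $\beta=\lambda=0$. The steps are upper, lower, upper, and the averages are $2,-1,\frac12,0$.

## 5. Conclusions

The active set rule comes down to the two inequalities in (7). The first reflects the order in which variables are fixed, and the second uses the test between $\sigma_m$ and $\tau_m$ at a single step. The proof also supplies the slopes used in the projection algorithm of [5, Section 5.1]. For small $h>0$,

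$$x_i(\beta+h)=\begin{cases}x_i(\beta)+h(d_i-a_it)&\text{if } i\in\mathcal F_M,\\ x_i(\beta)&\text{otherwise,}\end{cases}\qquad \lambda+ht\in\Lambda(\beta+h).$$

Finally, (6) was used at no more than two steps. Suppose that each step adds either one of the sets $\mathcal U_m^C$ and $\mathcal L_m^C$, subject only to its being nonempty, until both are empty. The output is still correct, provided that the last upper step and the last lower step, where they exist, satisfy (6).

## References

1. Beck, A. (2017), *First-Order Methods in Optimization*, SIAM, Philadelphia.
2. Bitran, G.R. and Hax, A.C. (1981), Disaggregation and resource allocation using convex knapsack problems with bounded variables, *Management Sci.*, 27, 431–441.
3. Condat, L. (2016), Fast projection onto the simplex and the $\ell_1$ ball, *Math. Programming*, 158, 575–585.
4. Gupta, S., Mortagy, H. and Pokutta, S., A unifying perspective on descent directions for constrained minimization and switching criteria, arXiv:2006.08426.
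5. Hager, W.W. and Park, S. (2004), The gradient projection method with exact line search, *J. Global Optim.*, 30, 103–118.
6. Haraux, A. (1977), How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan*, 29, 615–631.
7. Helgason, R., Kennington, J. and Lall, H. (1980), A polynomially bounded algorithm for a singly constrained quadratic program, *Math. Programming*, 18, 338–343.
8. Kiwiel, K.C. (2008), Variable fixing algorithms for the continuous quadratic knapsack problem, *J. Optim. Theory Appl.*, 136, 445–458.
9. Liu, Y.-J., Xie, P. and Yang, C. (2026), Dynamic-threshold algorithms for the continuous quadratic knapsack problem: reset mechanisms and complexity, arXiv:2608.00740.
10. McCormick, G.P. and Tapia, R.A. (1972), The gradient projection method under mild differentiability conditions, *SIAM J. Control*, 10, 93–98.
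11. Michelot, C. (1986), A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$, *J. Optim. Theory Appl.*, 50, 195–200.
12. Patriksson, M. and Strömberg, C. (2015), Algorithms for the continuous nonlinear resource allocation problem—new implementations and numerical studies, *European J. Oper. Res.*, 243, 703–722; arXiv:1501.07035.
13. Zangwill, W.I. (1969), *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ.
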